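# Sharp decoupling and mixing conditions for Cramér's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary field on $\mathbb Z^d$ in which a box of side $m$ decouples, up to a factor $e^{o(m^d)}$, from everything at distance more than $g(m)$. The theory of asymptotically decoupled fields assumes that $g(m)=o(m)$. We determine the nondecreasing functions $g$ for which Cramér's theorem (the weak large deviation principle and the identity $s=-p^*$) holds for all such fields that take values in a separable Banach space and are locally controlled. For decoupling from below the condition is $g(m)=O(m)$. For decoupling from both sides it is $\sum_m m^{d-1}(m+g(m))^{-d}=\infty$. We deduce that uniform mixing at a nonincreasing rate $\phi$, where the conditioning may surround the observed region, implies the large deviation principle for all bounded finite-dimensional fields if and only if $\sum_r r^{-d-1}\log(1/\phi(r))=\infty$. Thus the subexponential rate $e^{-r/\log r}$ is sufficient on $\mathbb Z$, while an exponential rate is not sufficient on $\mathbb Z^2$.

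## 1 Introduction

The subadditive proof of Cramér's theorem [BZ79] uses independence only to concatenate events in distinct boxes. Pfister [Pfi02] showed that Sanov's theorem survives when the concatenation of a box of side $m$ costs a factor $e^{o(m^d)}$ and requires a free corridor of width $g(m)$ around it. Cerf and Petit [CP11] extended this to unbounded random vectors by adding two hypotheses, local control and local convex tension. Both works assume that $g(m)=o(m)$, so that the corridors have negligible volume, and so does the later theory of selective decoupling [CJPS19]. A similar barrier appears for mixing sequences. A superexponential $\phi$-mixing rate implies the large deviation principle [Bry92, BD96], but an exponential rate does not [BJV91, BD96].

We determine how wide the corridors may be. For locally controlled fields in a separable Banach space, decoupling from below allows exactly the gaps $g(m)=O(m)$. Decoupling from both sides allows exactly the gaps that pass an integral test, such as $m(\log m)^{1/d}$. Local convex tension is not needed in either case. For bounded finite-dimensional fields we obtain a second test, on the rate of mixing in total variation under arbitrary exterior conditioning. In dimension one its threshold lies below the exponential rates. Whenever one of the three conditions fails, we construct a $\{0,1\}$-valued field in the corresponding class that has no large deviation principle.

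The proofs start from the fact that the corridor of a large box need not stay empty. It can be filled with smaller boxes, provided that these are decoupled first. Multiscale packings go back to Lieb and Lebowitz [LL72] and to Ornstein and Weiss [OW87]. Here the integral test is the condition under which our packing exhausts the volume. Averaging over the translates of the packing then removes the uncovered sites from the upper bound, with no moment assumption. The counterexamples use widely separated scales, as do those of [BJV91, BD96], together with hard-core thinning [Mat86] and a variant of fractal percolation [Man74].

## 2 Setting

We recall decoupling and local control, with no restriction on the size of the gap, and then define the mixing condition.

### 2.1 Configuration space

Let $X$ be a separable real Banach space with dual $X^*$, and let $V(x,\varepsilon)$ be the open ball of centre $x$ and radius $\varepsilon$. A *field* is a stationary family $\sigma=(\sigma(z))_{z\in\mathbb Z^d}$ of random vectors in $X$. For a finite set $S\subset\mathbb Z^d$, we write $\sigma_S$ for the restriction of $\sigma$ to $S$, $\mathcal F_S$ for the $\sigma$-field it generates, and
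$$\Sigma_S=\sum_{z\in S}\sigma(z).$$
A *box of side $n$* is a translate of $\Lambda(n)=[0,n)^d\cap\mathbb Z^d$. The side of a box $T$ is denoted by $m_T$. Distances in $\mathbb Z^d$ are taken in the supremum norm.

### 2.2 Decoupling

A *gap function* is a nondecreasing map $g:\{1,2,\dots\}\to\{0,1,\dots\}$. The field is *decoupled from below with gap $g$* if there are finite numbers $c(m)\ge0$ with $c(m)/m^d\to0$ such that
$$\mathbb P(A\cap B)\ge e^{-c(m)}\,\mathbb P(A)\mathbb P(B)$$
for all $m\ge1$, all finite $S$ with $\operatorname{dist}(S,\Lambda(m))>g(m)$, all $A\in\mathcal F_{\Lambda(m)}$ and all $B\in\mathcal F_S$. It is *decoupled with gap $g$* if, for the same events, we also have
$$\mathbb P(A\cap B)\le e^{c(m)}\,\mathbb P(A)\mathbb P(B).$$
When $g(m)=o(m)$, these are the notions of [Pfi02]. We set
$$W(g)=\sum_{m\ge1}\frac{m^{d-1}}{(m+g(m))^d}.$$

### 2.3 Local control

Following [CP11], the field is *locally controlled* if there are $t>0$ and $\alpha\in(0,1]$ such that
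$$\mathbb P\big(\|\sigma(0)\|\le t\mid\mathcal F_S\big)\ge\alpha$$
for every finite $S\not\ni0$. Every bounded field is locally controlled.

The field has *finite energy*, with constant $\theta>0$, if it takes its values in a finite set $F$ and $\mathbb P(\sigma(0)=a\mid\mathcal F_S)\ge\theta$ for all $a\in F$ and all finite $S\not\ni0$.

### 2.4 Uniform mixing

A *rate* is a nonincreasing map $\phi:\{1,2,\dots\}\to(0,1]$. The field is *uniformly mixing at rate $\phi$* if
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le|\Lambda|\,\phi\big(\operatorname{dist}(\Lambda,S)\big)\,\mathbb P(B)$$
for all disjoint nonempty finite sets $\Lambda,S$, all $A\in\mathcal F_\Lambda$ and all $B\in\mathcal F_S$. We set
$$Q(\phi)=\sum_{r\ge1}\frac{\log(1/\phi(r))}{r^{d+1}}.$$

**Remark.** With an exponential rate, this is the *weak mixing* condition of statistical mechanics [MO94, Ale98]. For $d=1$ it differs from classical $\phi$-mixing, because $S$ may lie on both sides of $\Lambda$.

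## 3 Cramér's theory for fields with large gaps

### 3.1 Entropy and pressure

Let $\mu_n$ be the law of $\mathfrak m_n=n^{-d}\Sigma_{\Lambda(n)}$. For a Borel set $C\subset X$, put
$$\underline{\mathcal L}(C)=\liminf_{n\to\infty}n^{-d}\log\mu_n(C),\qquad\overline{\mathcal L}(C)=\limsup_{n\to\infty}n^{-d}\log\mu_n(C).$$
The *entropy* and the *upper entropy* are the upper semicontinuous functions
$$s(x)=\inf_{\varepsilon>0}\underline{\mathcal L}(V(x,\varepsilon)),\qquad\overline s(x)=\inf_{\varepsilon>0}\overline{\mathcal L}(V(x,\varepsilon)).$$
The *pressure* is $p=\limsup_n p_n$, where
$$p_n(\lambda)=n^{-d}\log\mathbb E\,e^{\langle\lambda|\Sigma_{\Lambda(n)}\rangle}\in(-\infty,+\infty],\qquad\lambda\in X^*.$$
A star denotes the Fenchel–Legendre transform.

Since $p_n(\lambda)\ge\langle\lambda|x\rangle-\varepsilon\|\lambda\|+n^{-d}\log\mu_n(V(x,\varepsilon))$, every field satisfies
$$\liminf_n p_n\ge(-s)^*\qquad\text{and}\qquad s\le\overline s\le-p^*.\tag{1}$$
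We say that *Cramér's theorem holds* for $\sigma$ if
$$s=\overline s=-p^*.$$
The first equality gives the weak large deviation principle (LDP) at speed $n^d$ with rate function $-s$ [DZ98, Theorem 4.1.11]. For a bounded field in finite dimension, this is a full LDP. Conversely, in finite dimension a weak LDP forces $s=\overline s$, because closed balls are compact.

### 3.2 Statement of the main results

**Theorem 3.2.1 (decoupling from both sides).** *Let $g$ be a gap function.*

- *If $W(g)=\infty$, Cramér's theorem holds for every locally controlled field that is decoupled with gap $g$.*
- *If $W(g)<\infty$, there is a $\{0,1\}$-valued field of finite energy, decoupled with gap $g$ and with $c(m)\to0$, for which $s(1)<\overline s(1)$.*

**Theorem 3.2.2 (decoupling from below).** *Let $g$ be a gap function.*

- *If $g(m)/m$ is bounded, Cramér's theorem holds for every locally controlled field that is decoupled from below with gap $g$. Moreover, $p_n\to p$ pointwise on $X^*$.*
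- *If $g(m)/m$ is unbounded, there is a $\{0,1\}$-valued field of finite energy, decoupled from below with gap $g$ and with $c(m)=\log(4m^2)$, for which $s(1)<\overline s(1)$.*

**Theorem 3.2.3 (uniform mixing).** *Let $\phi$ be a rate.*

- *If $Q(\phi)=\infty$, Cramér's theorem holds for every bounded field in a finite-dimensional space that is uniformly mixing at rate $\phi$.*
- *If $Q(\phi)<\infty$, there is a $\{0,1\}$-valued field of finite energy, uniformly mixing at rate $\phi$, for which $s(1)<\overline s(1)$.*

### 3.3 Examples of applications

Suppose that $g(m)$ is of order $m(\log m)^a$. Decoupling from both sides is then sufficient exactly when $a\le1/d$, and decoupling from below exactly when $a\le0$. If $\phi(r)=\exp(-r^d/(\log r)^a)$ for large $r$, uniform mixing is sufficient exactly when $a\le1$.

In particular, every bounded finite-dimensional field on $\mathbb Z$ that is weakly mixing in the sense of Section 2.4 satisfies the LDP. So does the restriction to a coordinate axis of such a field on $\mathbb Z^d$. No Markov property is assumed. On $\mathbb Z^d$ with $d\ge2$, weak mixing alone does not imply the LDP. It does so under additional hypotheses such as a finite-range interaction, which upgrade it to ratio weak mixing [Ale98].

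In Section 7 we show that, for a compact state space, each of the three sufficient conditions also gives the LDP for the empirical field.

## 4 A closer look at the hypotheses

### 4.1 Adapted packings of $\mathbb Z^d$

For a gap function $g$, the integers $m\ge1$ such that $m\le r$ and $g(m)<r$ form an initial segment. Let $h(r)$ be their number. For a nonnegative nondecreasing $f$, grouping the terms dyadically shows that
$$\sum_r r^{-d-1}f(r)=\infty\iff\sum_j2^{-jd}f(2^j)=\infty.\tag{2}$$

**Lemma 4.1.1.** *The three series $W(g)$, $\sum_r r^{-d-1}h(r)^d$ and $\sum_j2^{-jd}h(2^j)^d$ converge or diverge together.*

**Proof.** We have
$$\sum_r\frac{h(r)^d}{r^{d+1}}=\sum_m\big(m^d-(m-1)^d\big)\sum_{r\ge\max(m,\,g(m)+1)}r^{-d-1}.$$
The $m$-th term on the right is comparable to $m^{d-1}(m+g(m))^{-d}$. The third series is handled by (2). ∎

A *packing* of period $\ell$ is a nonempty family $\mathcal T$ of disjoint boxes, invariant under $\ell\mathbb Z^d$, each of which lies in one of the *cells* $\ell v+\Lambda(\ell)$, $v\in\mathbb Z^d$. It is *adapted* to $g$ if
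$$\operatorname{dist}(T,T')>g\big(\min(m_T,m_{T'})\big)\qquad\text{for all }T\ne T'\text{ in }\mathcal T.\tag{3}$$
Only the smaller of the two boxes enters this condition.

Let $\mathcal T_0$ be the set of boxes contained in $\Lambda(\ell)$. Given $c(m)=o(m^d)$, put
$$w_T=\frac{|T|}{\ell^d},\qquad\rho=1-\sum_{T\in\mathcal T_0}w_T,\qquad\kappa=\frac1{\ell^d}\sum_{T\in\mathcal T_0}c(m_T).$$
Thus $\rho$ is the density of uncovered sites and $\kappa$ is the decoupling cost per site. A *$\delta$-packing* is an adapted packing with $\rho\le\delta$ and $\kappa\le\delta$.

**Proposition 4.1.2.** *Let $\delta\in(0,1)$. If $W(g)=\infty$, there is a $\delta$-packing. If $g(m)/m$ is bounded, there is a $\delta$-packing whose sides all belong to any prescribed infinite set $\mathcal M$.*

**Proof.** In the first case take $\mathcal M=\{1,2,\dots\}$. Let $m_j$ be the largest $m\in\mathcal M$ with $m+2g(m)\le2^j$, or $0$ if there is none. Put $a_j=(m_j/2^j)^d$.

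We claim that $\sum_j a_j=\infty$. In the first case $m_{j+2}\ge h(2^j)$, so Lemma 4.1.1 applies. In the second case, suppose that $g(m)\le Km$. For each $m\in\mathcal M$, the least $j$ with $2^j\ge m+2g(m)$ satisfies $a_j\ge(2+4K)^{-d}$. This gives infinitely many such $j$, which proves the claim. In particular $m_j\to\infty$.

Choose $N\ge1$ such that
$$b:=\frac{d\,2^d}{2^N-1}\le\frac\delta2.$$
The series $\sum a_j$ diverges along some residue class modulo $N$. We can therefore choose a finite subset $J$ of that class such that $\prod_{j\in J}(1-a_j)\le\delta/2$, and such that $m_j\ge1$ and $c(m_j)\le\delta m_j^d$ for all $j\in J$.

Call the sets $2^jv+\Lambda(2^j)$ the *$j$-cubes*. We go through $J$ in decreasing order. At step $j$, a $j$-cube is *free* if it meets no box placed at an earlier step. In each free cube $2^jv+\Lambda(2^j)$ we place the box
$$2^jv+\big(g(m_j),\dots,g(m_j)\big)+\Lambda(m_j).$$
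This box is at distance more than $g(m_j)$ from the complement of its cube. That complement contains all the other boxes placed at this step or earlier. Hence we obtain an adapted packing of period $2^{\max J}$, and $\kappa\le\delta$.

It remains to bound $\rho$. Let $u$ and $u'$ be the densities of uncovered sites just before and just after step $j$. Consider a site that is uncovered before this step and whose $j$-cube is not free. It lies within distance $2^j$ of a box placed at some step $i>j$. Each $i$-cube contains at most one box from step $i$, and that box accounts for at most
$$(m_i+2^{j+1})^d-m_i^d\le d\,2^{j+1}\,2^{(i+1)(d-1)}$$
such sites. Their density is therefore at most $d\,2^d\sum_{i\in J,\,i>j}2^{j-i}\le b$.

Consequently the free cubes have density at least $u-b$. A proportion $a_j$ of each is covered at step $j$, so
$$u'-b\le(1-a_j)(u-b).$$
Iterating gives $\rho\le b+\prod_{j\in J}(1-a_j)\le\delta$. ∎

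### 4.2 Decoupling and control along a packing

**Proposition 4.2.1.** *Let $\sigma$ be decoupled from below with gap $g$. Let $T_1,\dots,T_k$ be boxes that satisfy (3) pairwise, and put $\Gamma=\sum_i c(m_{T_i})$. Then the joint law of $(\sigma_{T_1},\dots,\sigma_{T_k})$ is at least $e^{-\Gamma}$ times the product of the laws of the $\sigma_{T_i}$. If $\sigma$ is decoupled with gap $g$, the joint law is also at most $e^{\Gamma}$ times this product.*

*The same bounds hold for the joint law conditioned on any $B\in\mathcal F_S$ of positive probability, provided that $\operatorname{dist}(S,T_i)>g(m_{T_i})$ for all $i$.*

**Proof.** Order the boxes by nondecreasing side. Then $T_1$ is at distance more than $g(m_{T_1})$ from $T_2\cup\dots\cup T_k\cup S$. The decoupling inequalities compare the joint law with the product of the law of $\sigma_{T_1}$ and the (conditional) law of the remaining blocks. The comparison holds on measurable rectangles, hence on their finite disjoint unions, and hence on all measurable sets by the monotone class theorem. We conclude by induction on $k$. ∎

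**Proposition 4.2.2.** *Let $\sigma$ be locally controlled, and let $S,S_0$ be disjoint finite sets. Then*
$$\mathbb P\big(\|\Sigma_{S_0}\|\le t|S_0|\ \big|\ \mathcal F_S\big)\ge\alpha^{|S_0|}.$$
*In particular, for every $\lambda\in X^*$,*
$$\mathbb E\,e^{\langle\lambda|\Sigma_{S\cup S_0}\rangle}\ge\big(\alpha e^{-t\|\lambda\|}\big)^{|S_0|}\,\mathbb E\,e^{\langle\lambda|\Sigma_S\rangle}.$$

**Proof.** Apply local control to the sites of $S_0$ one after another. ∎

### 4.3 From mixing to decoupling

**Proposition 4.3.1.** *Let $\sigma$ have finite energy with constant $\theta$ and be uniformly mixing at rate $\phi$. Let $g$ be a gap function such that*
$$m^d\,\theta^{-m^d}\,\phi(g(m)+1)\longrightarrow0.\tag{4}$$
*Then $\sigma$ is decoupled with gap $g$, with $c(m)\to0$. If $Q(\phi)=\infty$, there is such a $g$ with $W(g)=\infty$.*

**Proof.** Let $A$ and $B$ be events of positive probability as in Section 2.2. By finite energy, both $\mathbb P(A)$ and $\mathbb P(A\mid B)$ lie in $[\theta^{m^d},1]$. So $c(m)$ can be taken finite for every $m$. Moreover, $\mathbb P(A\mid B)/\mathbb P(A)$ differs from $1$ by at most the quantity in (4). This proves the first claim.

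Now suppose that $Q(\phi)=\infty$, so that $f=\log(1/\phi)$ is unbounded. Let $K=1+\log(1/\theta)$, and let $g(m)$ be the number of integers $r\ge1$ with $f(r)<Km^d$. Then $g(m)<r$ if and only if $f(r)\ge Km^d$, and (4) follows. Also, $h(r)$ is the integer part of $\min\big(r,(f(r)/K)^{1/d}\big)$. Hence
$$2^d\,2^{-jd}\big(h(2^j)^d+1\big)\ge\min\big(1,\,2^{-jd}f(2^j)/K\big).$$
The right-hand side is not summable, by (2). Lemma 4.1.1 gives $W(g)=\infty$. ∎

## 5 Proof of the main results

Sections 5.1 to 5.4 prove the three sufficient conditions, and Section 5.5 gives the counterexamples. To a packing we associate the function
$$q=\sum_{T\in\mathcal T_0}w_T\,p_{m_T}.$$
It is the pressure that the covered sites would have if the boxes were independent.

### 5.1 Entropy

**Theorem 5.1.1.** *Let $\sigma$ be locally controlled and decoupled from below with gap $g$. For every $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-packing satisfies*
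$$\forall y\in X\qquad\underline{\mathcal L}(V(y,\varepsilon))\ge-q^*(y)-\varepsilon.$$

**Proof.** Choose $\delta$ with $\delta t<\varepsilon/2$ and $\delta(1-\log\alpha)\le\varepsilon$. The box $\Lambda(n)$ contains $N=\lfloor n/\ell\rfloor^d$ cells. Let $S$ be the union of the boxes of the packing in these cells, and let $S_0=\Lambda(n)\setminus S$. As $n\to\infty$, we have $N\ell^d/n^d\to1$ and $|S_0|/n^d\to\rho$. For large $n$, the two conditions
$$\frac{\Sigma_S}{N\ell^d}\in V(y,\varepsilon/2),\qquad\|\Sigma_{S_0}\|\le t|S_0|$$
therefore imply $\mathfrak m_n\in V(y,\varepsilon)$.

Let $Y$ be a sum of independent copies of the vectors $\Sigma_T$, $T\in\mathcal T_0$. Its log-Laplace transform is $\ell^dq$. Let $\overline Y_N$ be the mean of $N$ independent copies of $Y$. Propositions 4.2.2 and 4.2.1 give
$$\mu_n(V(y,\varepsilon))\ge\alpha^{|S_0|}\,e^{-\kappa n^d}\;\mathbb P\big(\ell^{-d}\,\overline Y_N\in V(y,\varepsilon/2)\big).$$
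By Cramér's theorem for independent vectors (Theorem 6.1.1),
$$\underline{\mathcal L}(V(y,\varepsilon))\ge\rho\log\alpha-\kappa-q^*(y)\ge-q^*(y)-\varepsilon.\qquad∎$$

### 5.2 Pressure

Local control gives no upper bound on the contribution of the uncovered sites. We avoid these sites by translating the packing.

**Theorem 5.2.1.** *Let $\sigma$ be locally controlled and decoupled with gap $g$. Every adapted packing satisfies*
$$\forall\lambda\in X^*\qquad p\big((1-\rho)\lambda\big)\le q(\lambda)+\kappa.$$

**Proof.** We may assume that $q(\lambda)<\infty$, so that $p_{m_T}(\lambda)$ is finite for every $T\in\mathcal T$. By Proposition 4.2.2, $\log\mathbb E\,e^{\langle\lambda|\Sigma_S\rangle}$ is then finite for every subset $S$ of a box of $\mathcal T$. Up to translation there are finitely many such sets, so these numbers are bounded.

Let $U$ be the union of the boxes of $\mathcal T$. Each site belongs to $U+v$ for exactly $(1-\rho)\ell^d$ values of $v\in\Lambda(\ell)$. Hence
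$$(1-\rho)\,\Sigma_{\Lambda(n)}=\frac1{\ell^d}\sum_{v\in\Lambda(\ell)}\Sigma_{\Lambda(n)\cap(U+v)}.$$
Hölder's inequality gives
$$n^d\,p_n\big((1-\rho)\lambda\big)\le\frac1{\ell^d}\sum_{v\in\Lambda(\ell)}\log\mathbb E\exp\langle\lambda|\Sigma_{\Lambda(n)\cap(U+v)}\rangle.$$
For each $v$, the box $\Lambda(n)$ contains $(n/\ell)^d+O(n^{d-1})$ cells of the translated packing and meets $O(n^{d-1})$ further boxes. By the upper bound of Proposition 4.2.1, each logarithm on the right is at most $n^d(q(\lambda)+\kappa)+O(n^{d-1})$. ∎

### 5.3 Pressure and entropy

**Proof of the first part of Theorem 3.2.1.** By (1), it suffices to prove that $s\ge-p^*$. Fix $x\in X$ and $\varepsilon>0$. By Proposition 4.1.2 there is a $\delta$-packing, where $\delta$ is small enough for Theorem 5.1.1 and satisfies $\delta\le\varepsilon$ and $\delta\|x\|\le\varepsilon$. Theorem 5.2.1 gives
$$q^*\big((1-\rho)x\big)\le\sup_{\lambda\in X^*}\Big(\langle(1-\rho)\lambda|x\rangle-p\big((1-\rho)\lambda\big)\Big)+\kappa\le p^*(x)+\varepsilon.$$
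Therefore
$$\underline{\mathcal L}(V(x,2\varepsilon))\ge\underline{\mathcal L}\big(V((1-\rho)x,\varepsilon)\big)\ge-p^*(x)-2\varepsilon.$$
Let $\varepsilon\to0$. ∎

Without decoupling from above, Theorem 5.2.1 is not available. We use instead the freedom to prescribe the sides of the boxes.

**Proof of the first part of Theorem 3.2.2.** Let $\mathcal M$ be an infinite set of sides, let $(x_m)_{m\in\mathcal M}$ be vectors, and let $\varepsilon>0$. There are packings with sides in $\mathcal M$ and with $\rho$ arbitrarily small such that
$$\underline{\mathcal L}(V(y,\varepsilon))\ge-\sum_{T\in\mathcal T_0}w_T\,p_{m_T}^*(x_{m_T})-\varepsilon,\qquad\text{where }y=\sum_{T\in\mathcal T_0}w_T\,x_{m_T}.\tag{5}$$
This follows from Proposition 4.1.2 and Theorem 5.1.1, because $q^*(y)\le\sum_T w_T\,p^*_{m_T}(x_{m_T})$.

If all the $x_m$ lie in $V(x,\eta)$, then $\|y-x\|\le\eta+\rho\|x\|$. Since $p_m^*\ge0$, we obtain the following statement.

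> $(\star)$ Suppose that $\inf_{V(x,\eta)}p_m^*<a$ for infinitely many $m$. Then for every $\varepsilon>0$ there is $y\in V(x,\eta+\varepsilon)$ with $\underline{\mathcal L}(V(y,\varepsilon))\ge-a-\varepsilon$.

By Lemma 6.1.2, the hypothesis of $(\star)$ holds whenever $\overline{\mathcal L}(V(x,\eta))>-a$.

*Step 1: for all $x\in X$ and $\eta>0$,*
$$\overline{\mathcal L}(V(x,\eta))\le\sup_{V(x,2\eta)}s.\tag{6}$$
Suppose that the left-hand side exceeds $-a$. Let $0<\varepsilon<\eta/2$. Put $y_0=x$, $\varepsilon_0=\eta$, and $\varepsilon_k=2^{-k}\varepsilon$ for $k\ge1$. Repeated use of $(\star)$ produces points $y_k$ such that
$$\|y_k-y_{k-1}\|<\varepsilon_{k-1}+\varepsilon_k,\qquad\underline{\mathcal L}(V(y_k,\varepsilon_k))>-a-2(\varepsilon_1+\dots+\varepsilon_k).$$
Since $X$ is complete, they converge to a point $y$ with $\|y-x\|\le\eta+2\varepsilon<2\eta$. Every ball centred at $y$ contains $V(y_k,\varepsilon_k)$ for large $k$, so $s(y)\ge-a-2\varepsilon$. This proves (6).

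*Step 2: $s$ is concave.* Suppose that $s(x)>-a$ and $s(x')>-a'$. Let $u\in(0,1)$, $z=ux+(1-u)x'$ and $\eta>0$. By Lemma 6.1.2, for all large $m$ we have $\inf_{V(x,\eta)}p_m^*<a$ and $\inf_{V(x',\eta)}p_m^*<a'$. As $p_m^*$ is convex,
$$\inf_{V(z,\eta)}p_m^*<ua+(1-u)a'.$$
Applying $(\star)$ with $\varepsilon=\eta$ gives $\underline{\mathcal L}(V(z,3\eta))\ge-ua-(1-u)a'-\eta$. Let $\eta\to0$.

*Step 3: $p\le(-s)^*$.* Let $\lambda\in X^*$, and let $a<p(\lambda)$ be real. By Lemma 6.1.2, for infinitely many $m$ there is a vector $x_m$ with $p_m^*(x_m)\le\langle\lambda|x_m\rangle-a$. Apply (5) with $\rho|a|\le\varepsilon$. This gives a point $y$ such that
$$\underline{\mathcal L}(V(y,\varepsilon))\ge a-\langle\lambda|y\rangle-2\varepsilon.$$
By (6),
$$\sup_{x\in X}\big(\langle\lambda|x\rangle+s(x)\big)\ge a-2\varepsilon-2\varepsilon\|\lambda\|.$$
Let $\varepsilon\to0$ and then $a\uparrow p(\lambda)$.

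Together with (1), Step 3 shows that $p_n\to p=(-s)^*$. The function $-s$ is nonnegative, convex and lower semicontinuous. It is not identically infinite, since $p(0)=0$. Proposition 6.2.1 gives $s=-p^*$, and (1) then gives $s=\overline s$. ∎

### 5.4 Uniformly mixing fields

**Proof of the first part of Theorem 3.2.3.** Suppose that $\|\sigma(0)\|\le D$, with $D>0$. Let $x,x'$ be points where $\overline s$ is finite, let $u\in[0,1]$, and put $z=ux+(1-u)x'$. We shall prove that
$$s(z)\ge u\,\overline s(x)+(1-u)\,\overline s(x').\tag{7}$$
Fix $\varepsilon>0$, and fix $a$ such that $\overline s(x)>-a$ and $\overline s(x')>-a$.

Let $F$ be a finite $\varepsilon$-net of the closed ball of radius $D$. Define a field $\tilde\sigma$ in two steps. First move the value at each site to a nearest point of $F$, by a fixed Borel rule. Then, independently at each site and with probability $\gamma>0$, replace the result by a uniform point of $F$.

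The field $\tilde\sigma$ has finite energy. It is also uniformly mixing at rate $\phi$. To see this, apply the mixing inequality for fixed values of the auxiliary variables and then integrate, using that the auxiliary variables in $\Lambda$ and in $S$ are independent. By Proposition 4.3.1 and Theorem 3.2.1, $\tilde\sigma$ satisfies the LDP with a concave entropy $\tilde s$.

The empirical means of $\sigma$ and $\tilde\sigma$ differ by at most $2\varepsilon$, unless a proportion at least $\varepsilon/(2D)$ of the sites has been replaced. That event has probability at most $\big(2\gamma^{\varepsilon/(2D)}\big)^{n^d}$. We choose $\gamma$ so small that
$$\mathbb P\big(\|\mathfrak m_n-\tilde{\mathfrak m}_n\|>2\varepsilon\big)\le e^{-an^d}\qquad\text{for all }n.\tag{8}$$

By (8) and the upper bound for $\tilde\sigma$, the closed ball of centre $x$ and radius $3\varepsilon$ contains a point $y$ with $\tilde s(y)\ge\overline s(x)$. In the same way we find a point $y'$ near $x'$. The point $uy+(1-u)y'$ lies in $V(z,4\varepsilon)$, and by concavity
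$$\tilde s\big(uy+(1-u)y'\big)\ge u\,\overline s(x)+(1-u)\,\overline s(x')>-a.$$
The lower bound for $\tilde\sigma$ and (8) now give
$$\underline{\mathcal L}(V(z,6\varepsilon))\ge u\,\overline s(x)+(1-u)\,\overline s(x').$$
Letting $\varepsilon\to0$ proves (7).

Taking $x=x'$ in (7) shows that $s=\overline s$, and (7) then shows that $s$ is concave. So the full LDP holds. Varadhan's lemma gives $p=(-s)^*$, and Proposition 6.2.1 gives $s=-p^*$. ∎

### 5.5 Counterexamples

We construct a random set that can fill boxes of certain sizes at a bounded cost per site, but that almost never fills more than half of a box of certain other sizes.

**Lemma 5.5.1.** *Let $Z$ be a stationary random subset of $\mathbb Z^d$. Suppose that there are $b\ge0$ and sequences $L_k,R_k\to\infty$ such that, for large $k$,*
$$\mathbb P\big(\Lambda(L_k)\subset Z\big)\ge e^{-bL_k^d},\qquad\mathbb P\big(|Z\cap\Lambda(R_k)|>R_k^d/2\big)\le e^{-kR_k^d}.\tag{9}$$
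*Let $\sigma$ be obtained from the indicator of $Z$ by flipping each value independently with probability $\theta=e^{-4b-8}$. Then $\sigma$ has finite energy with constant $\theta$, and $s(1)<\overline s(1)$.*

**Proof.** The flips give finite energy. The first bound in (9) gives $\overline s(1)\ge-b-\log2$. If $\mathfrak m_{R_k}>3/4$, then either the second event in (9) occurs, or more than a quarter of the sites of $\Lambda(R_k)$ have been flipped. This has probability at most $e^{-kR_k^d}+(2\theta^{1/4})^{R_k^d}$. Hence
$$s(1)\le\log2-b-2<-b-\log2.\qquad∎$$

**Masks.** Let $L\le R$ be positive integers and let $0<v\le\frac12(3R)^{-d}$. Declare each site a *seed*, independently, with probability $v$. A seed is *isolated* if there is no other seed within distance $R$. The *mask* with parameters $(L,R,v)$ is the union $M$ of the boxes $z+\Lambda(L)$ over the isolated seeds $z$. It satisfies
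$$\mathbb P(\Lambda(L)\subset M)\ge v/2,\qquad\mathbb P(x\in M)\le L^dv.\tag{10}$$

Let $n\ge R$. The seeds whose boxes meet $\Lambda(n)$ lie in a union of at most $(3n/R)^d$ boxes of side $R$. Each of these contains at most one isolated seed, so $|M\cap\Lambda(n)|\le(3L/R)^dn^d$.

We shall use independent masks $M_k$, $k\ge1$, with parameters $(L_k,R_k,v_k)$, where $L_k$ is increasing and $R_k=2^{k+3}L_k$. We then always have
$$\big|(M_1\cup\dots\cup M_k)\cap\Lambda(R_k)\big|\le R_k^d/2.\tag{11}$$

**Ranges.** Our fields are functions of independent variables, and we attach a box, its *range*, to each variable:

- the flip at $z$ has range $\{z\}$;
- the variable deciding whether $z$ is a seed of $M_k$ has range $z+[-R_k,R_k+L_k)^d$, of side at most $3R_k$;
- a variable deciding whether a given box is selected has that box as its range.

In both constructions, $\sigma(x)$ depends only on the variables whose range contains $x$.

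**Proof of the second part of Theorem 3.2.3.** For $j\ge0$, put
$$u_j=2^{-j(d+1)}\phi(2^{j+1}),\qquad\beta_j=2^{-jd}\log(1/u_j).$$
Since $Q(\phi)<\infty$, (2) gives $\sum_j\beta_j<\infty$. Select each box of side $2^j$ independently with probability $u_j$, and let $U_j$ be the union of the selected boxes of that side. Then
$$\mathbb P(x\in U_j)\le2^{-j}\phi(2^{j+1}).\tag{12}$$

Take $L_k=2^{n_k}$, $v_k=\frac12(3R_k)^{-d}$ and $N_k=n_k+k+5$, so that $3R_k\le2^{N_k}$. Choose the integers $n_k$ inductively, increasing so fast that
$$2^{(k+5)d}\sum_{j>n_k}\beta_j\le1,\qquad v_k/2\ge e^{-L_k^d},\qquad R_k^d\,2^{-N_{k+1}}\le e^{-kR_k^d}.$$
Define
$$Z_k=M_k\cap U_0\cap U_1\cap\dots\cap U_{N_k},\qquad Z=\bigcup_{k\ge1}Z_k.$$

*The bounds (9).* For $j\le n_k$, the box $\Lambda(L_k)$ is tiled by boxes of side $2^j$, so
$$\mathbb P(\Lambda(L_k)\subset U_j)\ge e^{-\beta_jL_k^d}.$$
For $n_k<j\le N_k$ a single box suffices, so
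$$\mathbb P(\Lambda(L_k)\subset U_j)\ge u_j\ge\exp\big(-2^{(k+5)d}\beta_jL_k^d\big).$$
By independence and (10), the first bound in (9) holds with $b=2+\sum_j\beta_j$. The second follows from (11) and (12), because $Z\subset M_1\cup\dots\cup M_k\cup U_{N_{k+1}}$. Let $\sigma$ be the field given by Lemma 5.5.1.

*Mixing.* Let $\Lambda$ and $S$ be finite sets at distance $r\ge1$, and choose $j$ with $2^j\le r<2^{j+1}$. Let $Z'$ be the union of the $Z_k$ with $N_k\le j$, and let $\sigma'$ be obtained from $Z'$ with the same flips as $\sigma$. Since $Z'\subset Z\subset Z'\cup U_j$, we have $\sigma_\Lambda=\sigma'_\Lambda$ outside the event $G=\{U_j\cap\Lambda\ne\emptyset\}$.

Both $\sigma'_\Lambda$ and $G$ are determined by variables whose ranges meet $\Lambda$ and have side at most $2^j$. These ranges do not meet $S$. So for $A\in\mathcal F_\Lambda$, each of the events $A\setminus G$ and $G$ is independent of $\mathcal F_S$. If $B\in\mathcal F_S$ has positive probability, both $\mathbb P(A)$ and $\mathbb P(A\mid B)$ therefore lie between $\mathbb P(A\setminus G)$ and $\mathbb P(A\setminus G)+\mathbb P(G)$. Finally, (12) gives $\mathbb P(G)\le|\Lambda|\phi(r)$. ∎

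**Proof of the second part of Theorem 3.2.1.** By Lemma 4.1.1, $\sum_r r^{-d-1}h(r)^d<\infty$. Choose a positive nondecreasing sequence $K(r)\to\infty$ such that the rate
$$\phi(r)=\exp\big(-K(r)h(r)^d\big)$$
still satisfies $Q(\phi)<\infty$. Let $\sigma$ be the field just constructed for this rate.

The same lemma gives $h(2^j)/2^j\to0$, hence $h(r)=o(r)$. For large $m$ we thus have $h(m)<m$, which means that $g(m)\ge m$. Then $h(g(m)+1)\ge m$, and so
$$\phi(g(m)+1)\le e^{-K(m)m^d}.$$
Condition (4) therefore holds, whatever the value of $\theta$. Proposition 4.3.1 concludes the proof. ∎

**Proof of the second part of Theorem 3.2.2.** Put $b=2^{d+1}+1$ and $\theta=e^{-4b-8}$. We take masks with
$$L_k=k^2m_k,\qquad R_k=2^{k+3}L_k,\qquad v_k=(3R_k)^{-2d}\,\theta^{km_k^d}.$$
Since $g(m)/m$ is unbounded, the integers $m_k$ can be chosen inductively so that
$$g(m_k)\ge3R_k,\qquad m_{k+1}\ge R_k.$$
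For every $m\ge1$, select each box of side $m$ independently with probability $1/(2m^2)$, and call the selected boxes *holes*. Let $Z_k$ be $M_k$ with all holes of side less than $m_k$ removed, and let $Z=\bigcup_k Z_k$.

*The bounds (9).* For each $m<m_k$, at most $(2L_k)^d$ boxes of side $m$ meet $\Lambda(L_k)$. Using (10) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, we get
$$\mathbb P(\Lambda(L_k)\subset Z)\ge\frac{v_k}2\exp\Big(-(2L_k)^d\sum_{m\ge1}m^{-2}\Big).$$
As $\log(1/v_k)=o(L_k^d)$, the first bound in (9) holds for large $k$.

Next, (10) gives $\mathbb P(M_i\cap\Lambda(m_i)\ne\emptyset)\le\frac12\theta^{im_i^d}$. Hence, for $k\ge0$ and $m\le m_{k+1}$,
$$\mathbb P\Big(\Lambda(m)\cap\bigcup_{i>k}M_i\ne\emptyset\Big)\le\theta^{(k+1)m^d}.\tag{13}$$
Taking $m=R_k$ and using (11) gives the second bound in (9). Let $\sigma$ be the field given by Lemma 5.5.1.

*Decoupling.* Let $\Lambda=\Lambda(m)$, and let $B\in\mathcal F_S$ with $\operatorname{dist}(S,\Lambda)>g(m)$. Let $k\ge0$ be the number of indices $i$ with $m_i\le m$. Let $\sigma'$ be obtained from $Z_1\cup\dots\cup Z_k$ with the same flips as $\sigma$. For a nonempty set $A_0\subset\{0,1\}^\Lambda$, put
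$$A=\{\sigma_\Lambda\in A_0\},\qquad A'=\{\sigma'_\Lambda\in A_0\},\qquad H=\{\Lambda\text{ is a hole}\}.$$

The event $A'$ depends on the flips in $\Lambda$. If $k\ge1$, it also depends on the seeds of $M_1,\dots,M_k$ and the holes of side less than $m_k$ whose ranges meet $\Lambda$. These ranges have side at most $3R_k\le g(m)$, so they do not meet $S$. The variable deciding $H$ is not among those just listed, and its range does not meet $S$ either. Thus $A'$, $H$ and $B$ are independent.

On $H$, no $Z_i$ with $i>k$ meets $\Lambda$, so $\sigma_\Lambda=\sigma'_\Lambda$. Therefore
$$\mathbb P(A\cap B)\ge\mathbb P(A'\cap H\cap B)=\frac{\mathbb P(A')\,\mathbb P(B)}{2m^2}.$$
The flips give $\mathbb P(A')\ge\theta^{m^d}$. By (13),
$$\mathbb P(A)\le\mathbb P(A')+\theta^{m^d}\le2\,\mathbb P(A').$$
So $\sigma$ is decoupled from below with gap $g$ and $c(m)=\log(4m^2)$. ∎

## 6 Appendix: two classical tools

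### 6.1 The independent case

**Theorem 6.1.1** ([BZ79]; see [DZ98, Theorem 6.1.3]). *Let $Y$ be a random vector in a separable Banach space, and let $\psi(\lambda)=\log\mathbb E\,e^{\langle\lambda|Y\rangle}$. Let $\overline Y_N$ be the mean of $N$ independent copies of $Y$. Then, for every open convex set $C$,*
$$\lim_{N\to\infty}\frac1N\log\mathbb P(\overline Y_N\in C)=-\inf_C\psi^*.$$

**Lemma 6.1.2.** *For every field, every $m\ge1$, every open convex set $C$ and every $\lambda\in X^*$,*
$$m^{-d}\log\mu_m(C)\le-\inf_C p_m^*,\qquad p_m(\lambda)=\sup_{x\in X}\big(\langle\lambda|x\rangle-p_m^*(x)\big).$$

**Proof.** Take $Y=\Sigma_{\Lambda(m)}$, so that $\psi=m^dp_m$ and $\psi^*(m^dx)=m^dp_m^*(x)$. By convexity, $\mathbb P(\overline Y_N\in m^dC)\ge\mu_m(C)^N$. Theorem 6.1.1 then gives the first claim.

For the second claim, let $\zeta_r=\mathbb E\big(e^{\langle\lambda|Y\rangle}1_{\|Y\|\le r}\big)$, which is positive for large $r$. Let $y$ be the mean of $Y$ under the density $\zeta_r^{-1}e^{\langle\lambda|Y\rangle}1_{\|Y\|\le r}$. Jensen's inequality gives
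$$\psi(\lambda')\ge\log\zeta_r+\langle\lambda'-\lambda|y\rangle\qquad\text{for all }\lambda'\in X^*.$$
Hence $\langle\lambda|y\rangle-\psi^*(y)\ge\log\zeta_r$, and the right-hand side tends to $\psi(\lambda)$ as $r\to\infty$. The reverse inequality follows from the definition of $\psi^*$. ∎

### 6.2 The Fenchel–Legendre transform

**Proposition 6.2.1** (see [DZ98, Lemma 4.5.8]). *If $f:X\to(-\infty,+\infty]$ is convex, lower semicontinuous and not identically infinite, then*
$$\forall x\in X\qquad f(x)=\sup_{\lambda\in X^*}\big(\langle\lambda|x\rangle-f^*(\lambda)\big).$$

## 7 Complements

Let $E$ be a compact metric space, let $\Omega=E^{\mathbb Z^d}$ with shifts $\tau_z$, and let $\mathbb P$ be a stationary probability measure on $\Omega$. Decoupling, mixing and finite energy are defined for the coordinate field $\omega$ as in Section 2.

### 7.1 The empirical field

**Theorem 7.1.1.** *Suppose that one of the following holds:*

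1. *$\mathbb P$ is decoupled with a gap $g$ such that $W(g)=\infty$;*
2. *$\mathbb P$ is decoupled from below with a gap $g(m)=O(m)$;*
3. *$\mathbb P$ is uniformly mixing at a rate $\phi$ such that $Q(\phi)=\infty$.*

*Then the limit*
$$\pi(f)=\lim_{n\to\infty}n^{-d}\log\mathbb E\exp\sum_{z\in\Lambda(n)}f\circ\tau_z$$
*exists for every $f\in C(\Omega)$. The empirical fields $n^{-d}\sum_{z\in\Lambda(n)}\delta_{\tau_z\omega}$ satisfy the LDP in the weak topology, with rate function $\pi^*$.*

**Proof.** Let $(f_i)_{i\ge1}$ be a sequence of continuous local functions that is dense in $C(\Omega)$. Fix $k$, and suppose that $f_1,\dots,f_k$ depend only on the sites of $[-R,R]^d$. Consider the bounded field
$$\sigma(z)=\big(f_1(\tau_z\omega),\dots,f_k(\tau_z\omega)\big).$$
In the first two cases it inherits the decoupling of $\mathbb P$, with gap $g(m+2R)+2R$. In the third case it is uniformly mixing at the rate equal to $1$ for $r\le2R$ and to $\min\big(1,(2R+1)^d\phi(r-2R)\big)$ for $r>2R$. These changes preserve the three conditions, so Cramér's theorem holds for $\sigma$.

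By Varadhan's lemma, $\pi$ exists on the span of the $f_i$. It then exists on $C(\Omega)$, because the functionals under the limit are $1$-Lipschitz.

The map $\nu\mapsto(\nu(f_i))_{i\ge1}$ is a homeomorphism from the compact set of probability measures on $\Omega$ onto a closed subset of $\mathbb R^{\mathbb N}$. The Dawson–Gärtner theorem [DZ98, Theorem 4.6.1] gives the LDP, and its rate function is the supremum of the finite-dimensional ones. This is the supremum of $\nu(f)-\pi(f)$ over the span of the $f_i$, which equals $\pi^*(\nu)$. ∎

### 7.2 Fields of finite energy

For fields of finite energy, a gap that passes the integral test can be removed altogether.

**Theorem 7.2.1.** *Suppose that $\mathbb P$ has finite energy and satisfies condition 1 or condition 3 of Theorem 7.1.1. Then $\mathbb P$ is decoupled with gap $0$. Moreover, for every stationary $\nu$,*
$$\pi^*(\nu)=\lim_{n\to\infty}n^{-d}H_n(\nu|\mathbb P),$$
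*where $H_n$ is the relative entropy of the marginals on $\Lambda(n)$.*

**Proof.** By Proposition 4.3.1 we may assume condition 1. Fix a $\delta$-packing. Let $\mathcal T(n)$ be the set of its boxes $T\subset\Lambda(n)$ that are at distance more than $g(m_T)$ from the complement of $\Lambda(n)$. They leave $\rho n^d+O(n^{d-1})$ sites of $\Lambda(n)$ uncovered.

Let $\xi$ be a configuration on $\Lambda(n)$. Let $B$ be an event of positive probability that depends on finitely many sites outside $\Lambda(n)$. We apply Proposition 4.2.1 to the boxes and finite energy to the uncovered sites. This gives
$$\Big|\log\mathbb P(\omega_{\Lambda(n)}=\xi\mid B)-\sum_{T\in\mathcal T(n)}\log\mathbb P(\omega_T=\xi_T)\Big|\le\delta\Big(1+\log\frac1\theta\Big)n^d+O(n^{d-1}),$$
uniformly in $\xi$ and $B$. The sum does not depend on $B$, we may take $B=\Omega$, and $\delta$ is arbitrary. Hence
$$c_0(n):=\sup_{\xi,B}\left|\log\frac{\mathbb P(\omega_{\Lambda(n)}=\xi\mid B)}{\mathbb P(\omega_{\Lambda(n)}=\xi)}\right|=o(n^d).$$
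This is decoupling with gap $0$.

The identification of the rate function now goes as in [Pfi02]. Recall that
$$H_n(\nu|\mathbb P)=\sup_F\big(\nu(F)-\log\mathbb E\,e^F\big),$$
where $F$ ranges over the functions of $\omega_{\Lambda(n)}$. For a local function $f$, the sum $\sum_{z\in\Lambda(n)}f\circ\tau_z$ is within $O(n^{d-1})$ of such an $F$. Hence $\liminf_n n^{-d}H_n(\nu|\mathbb P)\ge\pi^*(\nu)$.

Conversely, let $F$ be a function of $\omega_{\Lambda(m)}$. Split the sum of the $F\circ\tau_z$ according to the class of $z$ modulo $m\mathbb Z^d$. Hölder's inequality over the $m^d$ classes, followed by decoupling with gap $0$ within each class, gives
$$\pi(m^{-d}F)\le m^{-d}\big(\log\mathbb E\,e^F+c_0(m)\big).$$
Taking the supremum over $F$ yields $\pi^*(\nu)\ge m^{-d}\big(H_m(\nu|\mathbb P)-c_0(m)\big)$. Let $m\to\infty$. ∎

**Remark.** For $d=1$, a measure of finite energy that is decoupled with gap $0$ is weak Gibbs for a continuous potential [Cun20, Corollary 4.2]. So every stationary process of finite energy that is uniformly mixing with $\sum_r r^{-2}\log(1/\phi(r))=\infty$ is weak Gibbs. The two tests are also sharp for Theorem 7.2.1. Indeed, the proof of Lemma 5.5.1 shows that, for the fields of Section 5.5, $n^{-d}H_n(\nu|\mathbb P)$ has no limit when $\nu$ is the point mass at the configuration identically equal to $1$.
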